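# Sample Complexity of Reinforcement Learning from Snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees in reinforcement learning (RL) usually assume that the learner sees transitions. Many systems cannot be watched in this way, because measurements are destructive, anonymous or expensive. We determine how many episodes are needed when the learner may look at only $m$ of the $H$ states in each episode. For linear mixture MDPs with $d$ parameters and total reward at most one, the answer is, up to logarithmic factors, $d^2H^2/\epsilon^2$ when $m=1$ and $d^2H/(m\epsilon^2)$ when $2\le m\le H$. Thus a near-optimal policy can be learned without observing any transition, even when the dynamics are unidentifiable, and a second observation per episode is worth a factor of $H$. The same algorithm has near-optimal regret, and it extends to steady-state samples and to diffusions. Exponential lower bounds show that neither linearity nor the freedom to choose the observation time can be dropped.

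## 1 INTRODUCTION

Model-based RL fits a model to transitions, each of which requires observing one system at two consecutive times. Such pairs are often unavailable. Sequencing a cell destroys it, so an experimenter who applies a treatment schedule sees each cell once. Repeated surveys sample different people at each date. Even when a system can be measured repeatedly, the budget may allow only a few measurements per run.

Work on such *snapshot* data has concentrated on recovering the dynamics, and has found that this is impossible in general (Weinreb et al., 2018; Guan et al., 2024). An experimenter, however, may only want a good policy. *Can one learn to control a system whose transitions are never observed, and how much is each further observation worth?*

We answer both questions for linear mixture MDPs, whose transition kernel is affine in $d$ unknown parameters. The difficulty is that the law of a snapshot is not affine in these parameters. It is a polynomial of degree up to $H-1$, with as many as $\binom{H-1+d}{d}$ coefficients.

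Our starting point is an idea of Modi et al. (2020): test an optimistic model with its own value function, and use the outcome as a linear cut on the parameters. This test can be evaluated from single states. Building on it, we prove that the minimax number of episodes with $m$ observed states per episode is

$$
\widetilde\Theta\Big(\frac{d^2C_m}{\epsilon^2}\Big),
\qquad
C_m:=\begin{cases}H^2,& m=1,\\ H/m,& 2\le m\le H.\end{cases}
\tag{1}
$$

For every $m\ge2$, the total number of observed states is $\widetilde\Theta(d^2H/\epsilon^2)$. For $m=1$ it is $H$ times larger. To our knowledge, only the case of full trajectories had been settled.

**Outline.** Section 2 defines the problem and Section 3 reviews earlier work. Section 4 gives the algorithm and upper bounds, Section 5 proves the lower bounds, and Section 6 concludes. Appendix A proves the upper bounds. Appendix B treats steady states and continuous time.

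## 2 SETTING AND NOTATION

An episodic MDP has finite but arbitrarily large state and action spaces $\mathcal S,\mathcal A$ and a horizon $H$. The initial distribution and the reward function $r:\mathcal S\times\mathcal A\to[0,1]$ are known. The transition kernel is unknown.

**Definition 2.1 (Linear mixture class).** A linear mixture class of dimension $d$ consists of a compact convex set $\mathcal W\subset\mathbb R^d$ and a known affine map $W\mapsto P^W$ from $\mathcal W$ to transition kernels. The environment has kernel $P^{W^*}$ for an unknown $W^*\in\mathcal W$.

**Example 2.2 (Model ensembles).** Given base kernels $P^1,\dots,P^K$ and features $\phi(s,a)$ in the probability simplex of $\mathbb R^p$, Modi et al. (2020) take
$$P^W(\cdot|s,a)=\sum_k[W\phi(s,a)]_kP^k(\cdot|s,a),$$
where $W$ is column-stochastic. Here $d=pK$. The case $p=1$ is a *global convex combination*.

The learner is given a set $\Pi$ of policies $\pi:\mathcal S\times[H]\to\mathcal A$. If a controller inside the system can react to the state, $\Pi$ may contain all such policies. Otherwise it may consist of the open-loop action sequences. Our upper bounds hold for every $\Pi$, and the lower bounds of Section 5 hold for both of these choices.

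**Definition 2.3 ($m$-snapshot feedback).** In each episode the learner selects $\pi\in\Pi$, which is run in the environment. The learner sees $s_h$ at no more than $m$ steps of its choice, and sees nothing else. Each observation time may depend on the observations made before it.

**Example 2.4 (Unidentifiable dynamics).** Take two states and a uniform initial distribution, and let $W$ be the probability of switching state. Every single snapshot is uniform, whatever $W$ is.

**Goal.** Let $v_W^\pi$ be the expected total reward of $\pi$ under $P^W$, and let $v^*=\max_{\pi\in\Pi}v^\pi_{W^*}$. A policy is $\epsilon$-optimal if $v_{W^*}^\pi\ge v^*-\epsilon$. We write $N_m(d,H,\epsilon)$ for the least $N$ such that every class of dimension at most $d$ admits an algorithm that uses $N$ episodes and, for every $W^*$, returns an $\epsilon$-optimal policy with probability at least $2/3$. The regret of a sequence of policies is the sum of their gaps $v^*-v^\pi_{W^*}$.

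**Further notation.** We write $V^\pi_{W,h}$ for the value function at step $h$, with $V^\pi_{W,H+1}=0$. Also, $r_h=r(s_h,a_h)$ and $(P^Wf)(s,a)=\sum_{s'}P^W(s'|s,a)f(s')$. We assume that in every model, under every policy and from every state and step, the remaining rewards sum to at most one almost surely. Hence all values lie in $[0,1]$. A tilde hides logarithmic factors.

## 3 RELATED WORK

**Linear mixture MDPs.** Modi et al. (2020) learn the class of Example 2.2 from $\widetilde O(p^3K^2H^2/\epsilon^2)$ trajectories, also allowing unknown rewards and approximation error. Later algorithms regress next-state values on features of the current state (Ayoub et al., 2020). Variance-aware versions remove the polynomial dependence on $H$ (Zhang et al., 2021; Kim et al., 2022), and Zhou and Gu (2022) show that the minimax regret over $N$ episodes is $\widetilde\Theta(d\sqrt N)$. These regressions need paired states. Our case $m=H$ recovers that known rate. Elimination by averaged errors also underlies the work of Jiang et al. (2017) and Du et al. (2021).

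**Inference from snapshots.** Lavenant et al. (2024) recover gradient-driven diffusions from their marginals. Guan et al. (2024) and Nguyen and Malysheva (2026) study which parts of more general dynamics the marginals determine. We need no identifiability condition, but we must explore.

**Restricted feedback.** Efroni et al. (2021) reveal all states but only the total reward. Zhuo et al. (2026) reveal the total reward alone, and show that exponential dependence on $H$ is then necessary even in tabular MDPs.

**Measurement budgets.** Treven et al. (2023) and Zhao et al. (2025a) ask when and how often to measure a continuous-time system. Each of their measurements includes a noisy derivative, which plays the role of a transition, and their bounds are exponential in the horizon. Zhao et al. (2025b) avoid both features, with bounds in terms of the eluder dimension of the transition laws across whole measurement gaps. In our setting these laws are not affine in the parameters. Both papers of Zhao et al. randomize the measurement times, as we do.

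## 4 ALGORITHM AND MAIN RESULTS

Fix a candidate model $W$ and a policy $\pi$. Write $V_h=V^\pi_{W,h}$, and let $\rho=v^\pi_W-v^\pi_{W^*}$ be the amount by which the candidate overestimates the value. From one episode we construct a random affine function $z:\mathcal W\to[-B,B]$, called the *residual*. It will be centered at $W^*$ and large at $W$ whenever $\rho$ is large. In this section, $B=4H$.

**One snapshot.** Draw $h$ uniformly from $[H]$, observe $s_h$, and set $a_h=\pi(s_h,h)$. For $U\in\mathcal W$, define

$$
z(U)=v_W^\pi+H\big[(P^UV_{h+1})(s_h,a_h)-V_h(s_h)\big].
\tag{2}
$$

At $U=W^*$, the expected bracket is $\mathbb EV_{h+1}(s_{h+1})-\mathbb EV_h(s_h)$, which telescopes over $h$ to $-v_W^\pi$. At $U=W$, the Bellman equation turns the bracket into $-r_h$. Therefore

$$
\mathbb E\,z(W^*)=0,\qquad \mathbb E\,z(W)=\rho .
\tag{3}
$$

**Two or more snapshots.** Let $q=\lfloor m/2\rfloor$ and $L=\lceil H/q\rceil\le 6H/m$. For $i\in[q]$, independently draw $h_i$ uniformly from $\{(i-1)L+1,\dots,iL\}$. Let $I=\{h_i:h_i<H\}$, and observe $s_h$ and $s_{h+1}$ for every $h\in I$. With $u_h=(P^WV_{h+1})(s_h,a_h)$ and an accuracy parameter $\alpha$, define

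$$
z(U)=L\sum_{h\in I}\Big(1+\frac\alpha2u_h\Big)\big[(P^UV_{h+1})(s_h,a_h)-V_{h+1}(s_{h+1})\big].
\tag{4}
$$

Now $z(W^*)$ is a sum of martingale differences. Its size is governed by the quadratic variation of $V_h(s_h)$ along the real trajectory, which for a wrong candidate can be of order $H$. The small tilt $1+\alpha u_h/2$ deals with this. Up to $O(\alpha)$, it adds a multiple of the same quadratic variation to the mean of $z(W)$. Whenever the noise is large, the evidence against $W$ is therefore large too. We exploit this by making the width of each cut proportional to the evidence.

---

**Algorithm 1: Optimistic cuts from snapshots**

**Input:** $\mathcal W_0=\mathcal W$, $\Pi$, $\alpha\in(0,1/4]$, $\delta\in(0,1)$.

Set $T=8(d+1)\lceil\log(3(d+1)B/\alpha)\rceil$, $\kappa=2\sqrt T$ and $\iota=\log(2T/\delta)$.

Set $\eta=\alpha/(2\kappa^2B^2)$ if $m=1$, and $\eta=\alpha/(82\kappa^2L)$ otherwise.

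Set $\Gamma_n=n\alpha+\iota/\eta$ and $\bar n=\lceil\iota/(\eta\alpha)\rceil$.

For $t=1,2,\dots$:

1. Choose $(W_t,\pi_t)$ maximizing $v_W^\pi$ over $\mathcal W_{t-1}\times\Pi$. If $\mathcal W_{t-1}$ is empty, return any policy.
2. For $n=1,2,\dots$, run $\pi_t$ once and form the residual $z_n$ of $(W_t,\pi_t)$. Let $Y_{t,n}=z_1+\dots+z_n$.
   - (a) If $Y_{t,n}(W_t)\ge\Gamma_n$, set $Y_t=Y_{t,n}$ and go to step 3.
   - (b) Otherwise, if $n=\bar n$, return $\pi_t$.
3. Set $\mathcal W_t=\{U\in\mathcal W_{t-1}:|Y_t(U)|\le Y_t(W_t)/\sqrt T\}$.

---

**Theorem 4.1 (Upper bound).** Let $1\le m\le H$ and $\epsilon\in(0,1]$. With $\alpha=\epsilon/4$, Algorithm 1 runs at most $T$ distinct policies and uses
$$
O\Big(\frac{d^2C_m}{\epsilon^2}\log^2\frac{2dH}{\epsilon}\,\log\frac T\delta\Big)
$$
episodes. With probability at least $1-\delta$, its output is $\epsilon$-optimal.

Suppose instead that step 2(b) is omitted and the algorithm runs for $N$ episodes with $\alpha=\min\{1/4,d\sqrt{C_m/N}\}$. Then its regret is $\widetilde O(d\sqrt{C_mN})$ with probability at least $1-\delta$.

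Substituting the number of parameters gives two consequences.

**Corollary 4.2 (Model ensembles).** The class of Example 2.2 can be learned from $\widetilde O(p^2K^2H^2/\epsilon^2)$ episodes with one observed state in each.

**Corollary 4.3 (Tabular MDPs).** For arbitrary step-dependent kernels and known rewards in $[0,1/H]$, one snapshot per episode gives regret $\widetilde O(|\mathcal S|^2|\mathcal A|H^2\sqrt N)$.

For the second corollary, include the step in the state and take $d=H|\mathcal S|^2|\mathcal A|$.

**Comparison to Modi et al. (2020).** The optimistic candidate, the use of its value function as a discriminator, and the slab cuts in parameter space are theirs. Their statistics are sums of single-step terms, which suggests (2). Our analysis counts iterations using the empirical cuts themselves, so it needs concentration only at $W_t$ and $W^*$. Together with the relative cut and the tilt in (4), this yields the optimal rate for every $m$.

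**Computational characteristics.** The algorithm makes $\widetilde O(d)$ calls to an optimistic planning oracle over $\mathcal W$ intersected with half-spaces. It also evaluates policies in known models. These are the oracles used by Modi et al. (2020). We do not claim that they can be implemented in polynomial time.

## 5 HARDNESS OF LEARNING FROM SNAPSHOTS

The next theorem completes the proof of (1).

**Theorem 5.1 (Lower bound).** There are absolute constants $c,d_0>0$ such that, for all $d\ge d_0$, $H\ge18$, $\epsilon\le1/18$ and $1\le m\le H$,
$$N_m(d,H,\epsilon)\ge c\,d^2C_m/\epsilon^2 .$$
If also $d\ge8\log_2H+2$, the bound holds for global convex combinations of $d$ base models.

If the expected regret is at most $\epsilon N/3$, then by Markov's inequality a uniformly chosen played policy is $\epsilon$-optimal with probability at least $2/3$. Hence, for $d\ge d_0$, $H\ge18$ and $N\ge d^2C_m$, the minimax expected regret is $\widetilde\Theta(d\sqrt{C_mN})$.

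**Preliminaries.** Let $\mathcal C_\nu\subset\mathbb R^2$ consist of $\nu\ge2$ equally spaced points on the unit circle. Actions are elements of $\mathcal C_\nu^k$, and parameters lie in its convex hull. Define
$$
\lambda(W,a)=\frac1k\sum_{i=1}^k\frac{1-\langle W_i,a_i\rangle}{2}\in[0,1],
$$
which is affine in $W$. In this section the true parameter $W$ is uniform on $\mathcal C_\nu^k$. For fixed $a$, the summands are independent, lie in $[0,1]$ and have mean $1/2$. Hoeffding's inequality gives

$$
\Pr[\lambda(W,a)<1/4]\le e^{-k/8}.
\tag{5}
$$

For two random signs with means $x,y\in[-1/2,1/2]$, we have

$$
\mathrm{KL}\le\chi^2=\frac{(x-y)^2}{1-y^2}\le\frac43(x-y)^2 .
\tag{6}
$$

Let $\mathcal T$ denote the learner's transcript, including its internal randomness. We use a standard form of Fano's inequality.

**Lemma 5.2.** Suppose that changing one $W_i$ changes the law of $\mathcal T$ by at most $\Delta$ in KL divergence. Let $E$ be an event in $(W,\mathcal T)$ that, for every fixed transcript, has probability at most $e^{-\ell}$ under uniform $W$. Then $\Pr[E]\le(k\Delta+\log2)/\ell$.

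*Proof.* Independence of the coordinates and convexity of KL give
$$I(W;\mathcal T)\le\sum_iI(W_i;\mathcal T\mid W_{-i})\le k\Delta.$$
Data processing applied to the indicator of $E$ gives $I(W;\mathcal T)\ge\ell\Pr[E]-\log2$. ∎

**Hardness with one snapshot.** Our environment stores a sign. At every step, the sign is erased with probability $\lambda(W,a)$ and pushed to $+1$ with probability $\gamma\approx\epsilon/H$. Under the right action nothing is erased, and the pushes accumulate to a bias of order $\epsilon$. Under a typical action the bias stays of order $\epsilon/H$. Two consecutive states would expose the erasures, but a single state shows only this small bias.

The resulting problem resembles the ridge bandits of Rajaraman et al. (2024). We prove the bound that we need directly.

**Lemma 5.3.** Let $k$ exceed a sufficiently large absolute constant. Suppose $J\ge16$, $0<\gamma J\le1/2$ and $\nu^k\ge J^4$. In round $t$, a learner chooses $a_t\in\mathcal C_\nu^k$ and a differentiable function $f_t$ on $[0,1]$ satisfying

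$$
0\le f_t(\lambda)\le\gamma\min\{J,1/\lambda\},\qquad |f_t'(\lambda)|\le\gamma/\lambda^2 .
\tag{7}
$$

It then sees a sign with mean $f_t(\lambda(W,a_t))$. After $N\le10^{-5}k^2/\gamma^2$ rounds, its output $\hat a$ satisfies $\Pr[\lambda(W,\hat a)<1/4]<1/2$.

*Proof.* Define $\tilde f_t(\lambda)=f_t(\max\{\lambda,1/4\})$. Let $\mathbb P$ be the true law of $(W,\mathcal T)$, and let $\widetilde{\mathbb P}$ be the law when the signs are generated from $\tilde f_t$. Put
$$
D_t=\sum_{s\le t}(f_s-\tilde f_s)^2\big(\lambda(W,a_s)\big),
\qquad
E=\{D_N>1/100\}\cup\{\lambda(W,\hat a)<1/4\}.
$$

*Step 1: $E$ is unlikely for a fixed transcript.* Fix $a$ and write $\lambda=\lambda(W,a)$. Let $j_i\le\nu/2$ be the number of positions between $W_i$ and $a_i$ on the circle, and let $x=(2/\nu)\max_ij_i$. The $i$-th summand of $\lambda$ is $\sin^2(\pi j_i/\nu)\ge(2j_i/\nu)^2$, so $\lambda\ge x^2/k$.

We have $\Pr[x=0]=\nu^{-k}\le J^{-4}$. For an integer $j\ge1$, at most $3j$ points lie within $j$ positions of $a_i$. Hence $\Pr[0<x\le y]\le(3y/2)^k$ for every $y>0$. For $k\ge16$, this gives
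$$
\mathbb E[x^{-8};x>0]\le\int_0^\infty\min\{1,(\tfrac32u^{-1/8})^k\}\,du\le2(\tfrac32)^8\le52 .
$$
Thus $\mathbb E\min\{J,1/\lambda\}^4\le1+52k^4$. By (7), Cauchy–Schwarz and (5),
$$
\mathbb E(f_t-\tilde f_t)^2(\lambda)
\le\gamma^2\,\mathbb E\big[\min\{J,1/\lambda\}^2;\lambda<\tfrac14\big]
\le8\gamma^2k^2e^{-k/16}.
$$
By Markov's inequality, for every fixed transcript the event $E$ has probability at most
$$800N\gamma^2k^2e^{-k/16}+e^{-k/8}\le k^4e^{-k/16}+e^{-k/8}\le e^{-k/20}.$$

*Step 2: $E$ is unlikely under $\widetilde{\mathbb P}$.* Each $\tilde f_t$ is $16\gamma$-Lipschitz, and changing one $W_i$ changes $\lambda$ by at most $1/k$. By (6) and the chain rule, Lemma 5.2 applies with $\Delta=\frac43N(16\gamma/k)^2\le0.004$ and $\ell=k/20$. Therefore $\widetilde{\mathbb P}(E)\le0.08+14/k\le1/4$.

*Step 3: return to $\mathbb P$.* Let $\mathbb P'$ use $f_t$ in round $t$ if $D_t\le1/100$, and $\tilde f_t$ otherwise. This is well defined because, given $W$, the value $D_t$ is determined before the $t$-th sign is drawn. The laws $\mathbb P$ and $\mathbb P'$ coincide on the complement of $E$, so $\mathbb P(E)=\mathbb P'(E)$. By (6) and the chain rule, $\mathrm{KL}(\mathbb P'\|\widetilde{\mathbb P})\le1/75$. Pinsker's inequality gives $\mathbb P(E)\le1/4+\sqrt{1/150}<1/2$. ∎

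*Proof of Theorem 5.1 for $m=1$.* Set $k=\lfloor d/2\rfloor$, $\nu=H$, $J=H-2$ and $\gamma=9\epsilon/J$. The states are a start state, an absorbing sink, and triples $(a,\sigma,j)$ with $\sigma=\pm1$ and $0\le j\le J$.

At the start, action $a$ leads to $(a,\sigma,0)$ with $\sigma$ uniform. Later actions have no effect. While $j<J$, a transition increments $j$ and updates the sign in two stages:

1. With probability $\lambda(W,a)$, replace $\sigma$ by a fresh uniform sign.
2. With probability $\gamma$, set $\sigma=+1$.

States with $j=J$ pay $\mathbf 1[\sigma=+1]$ and lead to the sink. All other rewards are zero. This is a linear mixture class of dimension at most $d$.

At counter value $j$, the sign has mean
$$
F_j(\lambda)=\gamma\sum_{i=0}^{j-1}\big((1-\gamma)(1-\lambda)\big)^i .
$$
These functions satisfy (7), since $\sum_i(1-\lambda)^i=1/\lambda$ and $\sum_ii(1-\lambda)^{i-1}=1/\lambda^2$. Each episode can therefore be simulated by one round of Lemma 5.3.

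A policy with first action $a$ has value $(1+F_J(\lambda(W,a)))/2$. The choice $a=W$ gives $F_J(0)=1-(1-\gamma)^J\ge\gamma J/2$. If $\lambda\ge1/4$, then $F_J(\lambda)\le4\gamma\le\gamma J/4$, and the policy loses at least $\gamma J/8>\epsilon$. By Lemma 5.3, success with probability $2/3$ requires
$$N>10^{-5}k^2/\gamma^2=\Omega(d^2H^2/\epsilon^2).$$

If $d\ge8\log_2H+2$, we may take $\nu=2$, because $2^k\ge J^4$. For $i\in[k]$ and $b\in\mathcal C_2$, let base model $(i,b)$ be the same MDP with $\lambda$ replaced by $\mathbf 1[a_i\ne b]$. Then $P^W$ is the uniform mixture of the base models $(i,W_i)$. ∎

**Hardness with several snapshots.** Here it suffices to hide the outcome of a linear bandit at a random time.

*Proof of Theorem 5.1 for $m\ge2$.* Set $k=\lfloor d/2\rfloor$, $\nu=2$ and $\gamma=9\epsilon$. The first action $a$ leads to a waiting state that records $a$. At each later step, the process leaves this state with probability $1/H$ and enters a state $\sigma\in\{\pm1\}$ with mean $\gamma(1-2\lambda(W,a))$. That state pays $\mathbf 1[\sigma=+1]$ and leads to a sink. As above, this is a convex combination of $2k$ base models.

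A sign state is reached with probability $1-(1-1/H)^{H-2}\ge1/2$. An action with $\lambda\ge1/4$ therefore loses at least $\gamma/8>\epsilon$.

Given the earlier observations, the type of the next observed state (start, waiting, sign or sink) has a law that does not depend on $W$. The type is "sign" with probability at most $1/H$. By (5) and (6), Lemma 5.2 applies to the event $\lambda(W,\hat a)<1/4$ with
$$\Delta=\frac{Nm}{H}\cdot\frac43\Big(\frac{2\gamma}k\Big)^2,\qquad \ell=\frac k8.$$
The success probability is at most $8\Delta+6/k$. For large $k$, this reaches $2/3$ only if $N=\Omega(k^2H/(m\gamma^2))$. ∎

**Hardness with fixed observation times.** Algorithm 1 gives every step a chance of being observed. A standard combination lock (compare Krishnamurthy et al., 2016; Zhuo et al., 2026) shows that a coarse regular grid cannot replace this.

**Proposition 5.4.** Fix $1\le h_0<h_0+k\le H$. Suppose the learner sees every state except those strictly between steps $h_0$ and $h_0+k$. For some class of dimension $k$, finding a $1/2$-optimal policy requires $\Omega(2^k)$ episodes.

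*Proof.* The state contains the step and a flag that starts at one. Let $\mathcal W=[0,1]^k$. At step $h_0+i-1$, for $i\in[k]$, the flag survives with probability $W_i$ under action one and $1-W_i$ under action zero. Otherwise it becomes zero permanently. The only reward is the flag at step $h_0+k$.

For uniform $W\in\{0,1\}^k$, an episode reveals only whether one chosen string equals $W$. After $N$ episodes, the success probability is at most $(N+1)2^{-k}$. ∎

**Hardness without linearity.** Factored MDPs can be learned from polynomially many trajectories (Kearns and Koller, 1999). Their kernels are products of affine factors, and this is enough to defeat single snapshots.

**Proposition 5.5.** For every $k\ge3$, there is a class of factored transition models with $H=3$, a known reward, $k$ unknown bits and at most three parents per variable, on which finding a $1/4$-optimal policy takes $O(\log k)$ episodes for $m=2$ and $\Omega(2^k)$ episodes for $m=1$.

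*Proof.* Let $W\in\{0,1\}^k$. The first action $a\in\{0,1\}^k$ leads to $(a,x)$, with $x$ uniform on $\{0,1\}^k$. The next state is $(a,y)$. If $a_i=W_i$, then $y_i=x_i\oplus x_{i+1}$, with indices modulo $k$. Otherwise $y_i$ is a fresh uniform bit. The final reward is one if $y$ has even parity, and all other rewards are zero.

The action $a=W$ has value one. If $a\ne W$, then $y$ is uniform, because any proper subset of the bits $x_i\oplus x_{i+1}$ is independent and uniform. The value is then $1/2$.

Consequently, until the learner plays $W$, its single snapshots can be coupled with those of a reference model in which $y$ is always uniform. For uniform $W$, its success probability is at most $(N+1)2^{-k}$.

With $m=2$, play $a=0$ and observe steps two and three. Declare $W_i=1$ if $y_i\ne x_i\oplus x_{i+1}$ in some episode. This recovers $W$ except with probability $k2^{-N}$. ∎

## 6 CONCLUSION

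We have determined, up to logarithmic factors, the sample complexity and regret of linear mixture MDPs for every number of observed states per episode. Transitions are not needed to learn a good policy, and doing without them multiplies the required number of observations by $H$. Our matching lower bounds use large state and action spaces, so the optimal tabular rate remains open. We also do not know whether the rate for one snapshot can be attained without an optimistic planning oracle.

## A Proofs of the upper bounds

### A.1 Key lemmas

The analysis uses one probabilistic property of the residual. For all $W,\pi,W^*$ and for both signs,

$$
\mathbb E\exp\Big(\eta\big[\rho-z(W)\pm\kappa z(W^*)\big]\Big)\le e^{\eta\alpha}.
\tag{8}
$$

We first verify this property. We then bound the number of cuts and show that $W^*$ survives them.

**Lemma A.1 (Unbiased residuals).** Any residual with $|z|\le B$ that satisfies (3) also satisfies (8) with $\eta=\alpha/(2\kappa^2B^2)$. This includes (2), for which $|z|\le H+1$.

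*Proof.* The bracket in (8) has mean zero and lies in an interval of length $2(1+\kappa)B\le4\kappa B$. Hoeffding's lemma bounds the expectation by $\exp(2\eta^2\kappa^2B^2)=e^{\eta\alpha}$. ∎

Controlling variance through squared value functions is familiar from horizon-free RL (Zhang et al., 2021; Zhou and Gu, 2022). In the next lemma, one pathwise inequality does this job.

**Lemma A.2 (Tilted residuals).** The residual (4) is bounded by $4H$ and satisfies (8) with $\eta=\alpha/(82\kappa^2L)$.

*Proof.* Put $\beta=\alpha/2$ and $\omega_h=1+\beta u_h\in[1,2]$. Then $|z|\le2Lq\le4H$.

For $h<H$, let $X_h=u_h-V_{h+1}(s_{h+1})\in[-1,1]$. For $h\ge H$, put $u_h=X_h=0$. Let $\mathbb E_h$ denote expectation in the true environment given $s_1,\dots,s_h$. Then
$$
z(W)=L\sum_{h\in I}\omega_hX_h,
\qquad
z(W^*)=L\sum_{h\in I}\omega_h(X_h-\mathbb E_hX_h).
$$
Set $Q=\sum_{h\in I}X_h^2$ and $c=16\eta^2\kappa^2L^2$. Since $41\eta\kappa^2L=\beta\le1$, we have $c\le\eta L$.

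*Step 1: the noise at $W^*$.* For $|x|\le1/2$, we have $e^{x-x^2}\le1+x$ (Cesa-Bianchi et al., 2007). A random variable in this range therefore satisfies $\mathbb E_h\exp(x-\mathbb E_hx-x^2)\le1$.

Take $x=\pm2\eta\kappa L\omega_hX_h$, for which $|x|\le1/2$ and $x^2\le cX_h^2$. Condition on $I$, which is independent of the trajectory, and iterate over its elements. This gives

$$
\mathbb E\exp\big(\pm2\eta\kappa z(W^*)-cQ\big)\le1 .
\tag{9}
$$

*Step 2: two pathwise relations.* Let $R=\sum_hr_h\le1$. The Bellman equation gives $u_h=V_h(s_h)-r_h$ for $h\le H$. It follows that $\sum_hX_h=V_1(s_1)-R$, and that
$$
2u_hX_h=X_h^2+u_h^2-V_{h+1}(s_{h+1})^2
\ge X_h^2+V_h(s_h)^2-V_{h+1}(s_{h+1})^2-2r_h .
$$
Summing gives $2\sum_hu_hX_h\ge\sum_hX_h^2-2$. Hence

$$
2\sum_h\omega_hX_h\ge2\big(V_1(s_1)-R\big)+\beta\sum_hX_h^2-2\beta .
\tag{10}
$$

*Step 3: the signal at $W$.* Let $g_h=-2\eta L\omega_hX_h+cX_h^2$, so that $|g_h|\le5\eta L|X_h|\le1$. Condition on the whole trajectory. The times $h_i$ are independent and uniform in their blocks, and $e^g\le1+g+g^2$ for $|g|\le1$. Thus
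$$
\begin{aligned}
\mathbb E\big[e^{-2\eta z(W)+cQ}\mid s_1,\dots,s_H\big]
&\le\exp\Big(\frac1L\sum_h(g_h+g_h^2)\Big)\\
&\le\exp\Big(-2\eta\sum_h\omega_hX_h+41\eta^2\kappa^2L\sum_hX_h^2\Big)\\
&\le\exp\big(-2\eta(V_1(s_1)-R)+2\eta\beta\big).
\end{aligned}
$$
The last line uses (10) and $41\eta^2\kappa^2L=\eta\beta$.

The variable $V_1(s_1)-R$ lies in $[-1,1]$ and has mean $\rho$. By Hoeffding's lemma,

$$
\mathbb E\,e^{-2\eta z(W)+cQ}\le\exp(-2\eta\rho+2\eta^2+2\eta\beta).
\tag{11}
$$

Cauchy–Schwarz applied to (9) and (11) bounds the left side of (8) by $e^{\eta^2+\eta\beta}$. Since $\eta\le\beta$, this is at most $e^{\eta\alpha}$. ∎

The next proof is the elliptical potential argument (Abbasi-Yadkori et al., 2011; Russo and Van Roy, 2013), written in the coordinates of a barycentric spanner (Awerbuch and Kleinberg, 2008).

**Lemma A.3 (Number of cuts).** For every realization of the data, Algorithm 1 makes fewer than $T$ cuts.

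*Proof.* Suppose it makes $T$ cuts. Put $y_t=Y_t/Y_t(W_t)$ and $b=B/\alpha$. If cut $t$ uses $n$ episodes, then $|Y_t|\le nB$ and $Y_t(W_t)\ge n\alpha$. The affine functions $y_t$ therefore satisfy
$$
|y_t|\le b\ \text{ on }\mathcal W,\qquad y_t(W_t)=1,\qquad |y_s(W_t)|\le T^{-1/2}\quad(s<t).
$$

Let $D\le d+1$ be the dimension of the span of the vectors $(1,W_t)$. Choose $D$ of them that span a parallelotope of maximum volume. By Cramer's rule, each $(1,W_t)$ has a coordinate vector $x_t\in[-1,1]^D$ in this basis. Let $g_s\in[-b,b]^D$ list the values of $y_s$ at the chosen points. Then $y_s(W_t)=\langle g_s,x_t\rangle$.

Define $\Lambda_t=\mathrm{Id}/D+\sum_{s<t}g_sg_s^\top$. We have $x_t^\top\Lambda_tx_t\le2$, so Cauchy–Schwarz gives
$$1=\langle g_t,x_t\rangle^2\le2g_t^\top\Lambda_t^{-1}g_t.$$
Each cut thus multiplies $\det\Lambda_t$ by at least $3/2$. Bounding the determinant by the trace,
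$$
(3/2)^T\le\det(D\Lambda_{T+1})\le(1+TDb^2)^D .
$$

Write $\ell=\lceil\log(3(d+1)b)\rceil$, so that $T=8(d+1)\ell$. Then
$$1+TDb^2\le\ell\,(3(d+1)b)^2\le\ell e^{2\ell}\le e^{3\ell}.$$
It follows that $(3/2)^8\le e^3$, which is false. ∎

**Lemma A.4 (Cut or certify).** Let $\rho_t=v_{W_t}^{\pi_t}-v_{W^*}^{\pi_t}$. With probability at least $1-\delta$, the parameter $W^*$ is never removed, and whenever the test in step 2(a) fails,
$$
v^*-v_{W^*}^{\pi_t}\le\rho_t\le2\Gamma_n/n .
$$

*Proof.* Condition on the history before iteration $t$. By (8), for either sign,
$$
\exp\Big(\eta\big[n\rho_t-n\alpha-Y_{t,n}(W_t)\pm\kappa Y_{t,n}(W^*)\big]\Big)
$$
is a nonnegative supermartingale in $n$ that starts at one. By Ville's inequality, it ever exceeds $e^\iota$ with probability at most $\delta/(2T)$. Lemma A.3 allows at most $T$ iterations. So with probability at least $1-\delta$, for all $t$ and $n$,

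$$
n\rho_t+\kappa|Y_{t,n}(W^*)|\le Y_{t,n}(W_t)+\Gamma_n .
\tag{12}
$$

Assume (12), and suppose inductively that $W^*\in\mathcal W_{t-1}$. Optimism gives $\rho_t\ge v^*-v_{W^*}^{\pi_t}\ge0$. If the test fails, (12) gives $n\rho_t\le2\Gamma_n$. If it succeeds, (12) gives $\kappa|Y_t(W^*)|\le2Y_t(W_t)$. Since $\kappa=2\sqrt T$, this means that $W^*\in\mathcal W_t$. ∎

### A.2 Proof of Theorem 4.1

For both residuals, $1/\eta=O(TC_m/\alpha)$. By Lemma A.3, the algorithm runs at most $T$ policies and uses at most
$$T\bar n=O(T^2C_m\iota/\alpha^2)$$
episodes. With $\alpha=\epsilon/4$, this is the stated bound. On the event of Lemma A.4, the version space is never empty, so the algorithm returns in step 2(b). Its output loses at most $2\Gamma_{\bar n}/\bar n\le4\alpha=\epsilon$.

For regret, suppose iteration $t$ lasts $n_t$ episodes. By Lemma A.4, its first $n_t-1$ episodes cost at most $2\Gamma_{n_t-1}$, and its last episode costs at most one. The total is at most
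$$
2\alpha N+T(2\iota/\eta+1)=O\big(\alpha N+T^2C_m\iota/\alpha\big).
$$
If $\alpha=d\sqrt{C_m/N}$, this is $\widetilde O(d\sqrt{C_mN})$. Otherwise $N\le16d^2C_m$, and the trivial bound $N\le4d\sqrt{C_mN}$ suffices. ∎

## B Implications for steady states and continuous time

Lemmas A.1, A.3 and A.4 do not use the episodic structure. Whenever values lie in $[0,1]$ and there is an affine residual that satisfies (3) and is bounded by $B\ge1$, the same proof gives

$$
\widetilde O(d^2B^2/\epsilon^2)\ \text{ samples and }\ \widetilde O(dB\sqrt N)\ \text{ regret}.
\tag{13}
$$

**Steady states.** Let $\Pi$ consist of stationary policies, each of which has a unique stationary distribution in every model. Let $v_W^\pi$ now be the stationary mean of the reward $r\in[0,1]$. Assume that the bias function $b=b_W^\pi$, defined by the Poisson equation
$$
b(s)+v_W^\pi=r(s,\pi(s))+(P^Wb)(s,\pi(s)),
$$
always satisfies $\max b-\min b\le\tau$, where $\tau\ge1$. In each round, the learner chooses $\pi$ and receives one independent sample from its true stationary distribution.

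**Proposition B.1.** An $\epsilon$-optimal policy can be learned from $\widetilde O(d^2\tau^2/\epsilon^2)$ such samples. For $d\ge d_0$, $\tau\ge16$ and $\epsilon\le1/18$, there is a two-state class, with $\Pi$ the constant policies, on which $\Omega(d^2\tau^2/\epsilon^2)$ samples are necessary.

*Proof.* Use $z(U)=(P^Ub)(s,\pi(s))-b(s)$, which is bounded by $\tau$. Stationarity gives $\mathbb Ez(W^*)=0$. The Poisson equation gives $z(W)=v_W^\pi-r(s,\pi(s))$. So (3) holds and (13) applies.

For the lower bound, use the actions of Section 5 with $k=\lfloor d/2\rfloor$ and $\nu=\lceil\tau\rceil$. The state is a sign $\sigma$, with reward $\mathbf 1[\sigma=+1]$. Each transition resamples $\sigma$ uniformly with probability $1-(1-1/\tau)(1-\lambda(W,a))$, and then sets it to $+1$ with probability $\gamma=9\epsilon/\tau$.

Put $\psi=(1-\gamma)(1-1/\tau)(1-\lambda)$. The bias has span $1/(1-\psi)\le\tau$. The stationary mean of $\sigma$ is $f(\lambda)=\gamma/(1-\psi)$, which satisfies (7) with $J=\tau$. Moreover, $f(0)\ge\gamma\tau/2$, while $f(\lambda)\le\gamma\tau/4$ for $\lambda\ge1/4$. An action with $\lambda\ge1/4$ thus loses more than $\epsilon$, and Lemma 5.3 gives the bound. ∎

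**Diffusions.** On the time interval $[0,H]$, consider
$$
dX_t=F^W\big(X_t,\pi(X_t,t)\big)\,dt+d\xi_t ,
$$
where $\xi$ is a standard Brownian motion of any dimension. Suppose that $F^W$ is affine in $W$, that $\|F^W\|_2\le\Phi$, and that the known reward rate lies in $[0,1/H]$. Let $\Pi$ be finite, of any size. Assume that the drifts, rewards and policies are smooth with bounded derivatives. The sizes of these derivatives do not enter the result.

**Proposition B.2.** With one observed state per episode, an $\epsilon$-optimal policy can be learned from $\widetilde O\big(d^2(1+\Phi^2H)^2/\epsilon^2\big)$ episodes.

*Proof.* The value function $V$ of $(W,\pi)$ is smooth, has a bounded gradient, and solves the backward equation
$$\partial_tV+\tfrac12\Delta V+F^W\!\cdot\nabla V+r=0,\qquad V_H=0.$$
Observe $X_t$ at a uniform time $t\in[0,H]$. Evaluating all functions at that time and state, set
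$$
z(U)=v_W^\pi-Hr+H(F^U-F^W)\cdot\nabla V .
$$
Clearly $\mathbb Ez(W)=\rho$. The backward equation gives
$$z(W^*)=v_W^\pi+H\big(\partial_t+\tfrac12\Delta+F^{W^*}\!\cdot\nabla\big)V,$$
which has mean zero by Itô's formula.

It remains to bound $M=\sup\|\nabla V\|_2$. Gaussian integration by parts shows that the heat semigroup satisfies $\|\nabla Q_ug\|_2\le\|g\|_\infty/\sqrt u$. Let $s_0=\min\{H,1/(16\Phi^2)\}$ and $s=\min\{s_0,H-t\}$. Duhamel's formula reads
$$
V_t=Q_sV_{t+s}+\int_0^sQ_u\big(r+F^W\!\cdot\nabla V\big)_{t+u}\,du .
$$
The first term vanishes if $s<s_0$. Hence
$$M\le s_0^{-1/2}+2\sqrt{s_0}\,(1/H+\Phi M),$$
which gives $M\le8\Phi+6/\sqrt H$. Therefore $|z|\le1+2\Phi HM=O(1+\Phi^2H)$, and (13) applies. ∎
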